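# Approximability of Vector Bin Packing: Running Time versus Dimension under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract:** Allocating virtual machines with $d$ resource types is the vector bin packing problem, which is NP-hard to approximate within $d^{1-\varepsilon}$. Assuming the Exponential Time Hypothesis (ETH), we strengthen this bound and extend it to all running time exponents. In every fixed dimension $d$, an algorithm that takes time $O(|I|^t)$ on input $I$ has asymptotic ratio $\Omega(d/(t^2\log d))$ and $\Omega_\varepsilon(d/(t\log d)^{1+\varepsilon})$. Conversely, for $2\le t\le d/\log d$, we achieve ratio $O(d\log t/(t\log d))$ in time $2^{\mathrm{poly}(d)}|I|^{O(t)}$. Under ETH, the best ratio in time $f(d)|I|^{O(1)}$ is therefore $\Theta(d/\log d)$, and for fixed $0<\delta<1$ the best exponent for ratio $d^{1-\delta}$ is $d^{\delta+o(1)}$.

**Keywords:** Virtual machine, vector bin packing, approximation algorithms, Exponential Time Hypothesis, parameterized complexity

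## 1 Introduction

A data center saves energy by running its virtual machines (VMs) on few physical machines. Each VM needs several resources, such as processor time, memory and bandwidth, and a host must have enough of each. With $d$ resource types and identical hosts, minimizing the number of hosts is the vector bin packing problem.

The known guarantees for this problem depend sharply on the time allowed. If the exponent of the running time may grow with $d$, ratio $O(\log d)$ is achievable [8]. If $d$ is part of the input, Mann [16, Theorem 1] showed that ratio $d^{1-\varepsilon}$ is impossible in polynomial time unless $P=NP$ (see also [4]). This leaves two questions. What is the exact order of the ratio when the exponent is independent of $d$? How large must the exponent be to reach ratio $d^{1-\delta}$?

In this paper, we answer both questions under ETH, for algorithms whose running time may contain a factor depending on $d$ alone. The ratio is $\Theta(d/\log d)$, and the exponent is $d^{\delta+o(1)}$. The lower bounds are given in Theorem 1 and the algorithm in Theorem 2. In particular, under ETH, Mann's factor $d^{1-\varepsilon}$ improves to $\Omega(d/\log d)$, and every $O(\log d)$-approximation needs exponent $d^{1-o(1)}$.

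## 2 Preliminaries

An instance $I$ is a list of items with rational sizes $x_a\in[0,1]^d$, and $|I|$ is its binary encoding length. A set of items *fits* if its sum is at most 1 in each dimension. $OPT$ is the least number of such sets, called bins, that partition the items. An algorithm has *absolute ratio* $r$ if it uses at most $r\cdot OPT$ bins. It has *asymptotic ratio* $r$ in dimension $d$ if it uses at most $r\cdot OPT+o(OPT)$ bins for this fixed $d$. Algorithms are deterministic, and $\log$ has base 2.

By sparsification [13] and the reduction in [19], ETH gives a constant $\xi>0$ with the following property. Satisfiability of CNF formulas with $N$ variables, at most three literals per clause and at most three occurrences per variable cannot be decided in time $O(2^{\xi N})$. All formulas below have this form.

Let $\mathbb F$ be the field with 256 elements. We call $s=12\cdot16^i$, $i\ge1$, an *admissible* length. For each such $s$, there are linear codes $C\subseteq D\subseteq\mathbb F^s$ such that:

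- $C$ contains the constant words and has dimension at least $s/12$;
- coordinatewise products of three words of $C$ lie in $D$;
- nonzero words of $D$ have at most $s/2$ zeros.

Indeed, Garcia and Stichtenoth [11] give a function field over $\mathbb F$ with genus at most $16^i$ and at least $15\cdot16^i$ rational places. Fix one such place $P$, and evaluate the Riemann–Roch spaces of $2\cdot16^iP$ and $6\cdot16^iP$ at $s$ others.

An *information set* of a code is a set of positions on which every assignment extends to exactly one codeword. The code $D^{\otimes i}$ consists of the functions on $[s]^i$ whose restrictions to axis-parallel lines lie in $D$. Its nonzero words have relative weight at least $2^{-i}$. A vector-valued function belongs to a code if all its coordinates do.

## 3 Approximability of vector bin packing

On the positive side, Chekuri and Khanna [8] achieve ratio $d/t+O(\log t)$ in time $|I|^{O(t)}$. For fixed $d$ and an unrestricted exponent, asymptotic ratio $\ln d+O(1)$ is possible [4], and Sandeep [18] proved that $\Omega(\log d)$ is necessary unless $P=NP$.

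On the negative side, Mann's reduction can be combined with the coloring bound of Khot and Ponnuswami [15]. This excludes ratio $d/2^{(\log d)^{3/4+\varepsilon}}$ in polynomial time, unless NP has randomized quasi-polynomial algorithms. For the related $d$-dimensional knapsack problem, Doron-Arad, Kulik and Manurangsi [9] proved under Gap-ETH that a fixed exponent forces a factor $\Omega(\sqrt d)$.

An assumption stronger than $P\ne NP$ is to be expected in our range. The algorithm of [8] reaches ratio $O(d/\log d)$ in quasi-polynomial time, so NP-hardness there would put NP in quasi-polynomial time.

Sections 3.1–3.3 prove the lower bounds. Sections 3.4–3.6 give the algorithm; they are independent of the first three and have their own notation.

### 3.1 Equations on a grid

We first turn a formula into a small number of large constraints with a gap. Parameterized PCPs of nearly linear size were constructed in [12, 3]. We need a version that has quadratic constraints and loses only a constant factor. It combines two-phase routing [20], arithmetization by tensor products of algebraic geometry codes [5], and the hyperplane test for tensor codes [6, 21].

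Fix $m\ge3$. Until the end of Section 3.3, hidden constants may depend on $m$. Let $s$ be admissible, let $H\subseteq[s]$ be an information set of $C$, and put $h=|H|\ge s/12$. Let $\varphi$ be a formula whose number $N$ of variables is sufficiently large in terms of $m$ and $s$.

**Lemma 1** *In polynomial time, one can construct maps $Q_{v,j}:(\mathbb F^w)^H\to\mathbb F^w$ of degree at most 2, for $v\in H^m$ and $j\in[m]$, with $w=\Theta(N/s^m)$ and the following property. The formula $\varphi$ is satisfiable if and only if there is $z:H^m\to\mathbb F^w$ such that each $Q_{v,j}$ vanishes on the values of $z$ along the line through $v$ in direction $j$.*

PROOF: Distribute the variables and the clauses evenly over $H^m$. Each occurrence of a variable has a source, the point of the variable, and a target, the point of its clause. For each source and target, distribute their occurrences evenly over all $h^m$ intermediate points. Route each occurrence to its intermediate point by correcting coordinates $1,\dots,m$ in order, and then to its target in the same way.

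Suppose an occurrence is at $v$ after $j$ steps of the first phase. There are $h^j$ possible sources and $h^{m-j}$ possible intermediate points. Each source has $O(N/h^m)$ occurrences, so the number of such occurrences is $O(N/h^m)$ plus a rounding error of at most $h^{3m}$. The second phase is symmetric.

Give each variable an unknown $y$ with $y^2=y$. Place a copy at every station of each route, and equate consecutive copies. For a clause with literals $l_1,l_2,l_3$, repeated if necessary, add an unknown $y'$ and the equations $y'=(1-l_1)(1-l_2)$ and $y'(1-l_3)=0$. Every equation lies on a line, and each point receives $O(N/h^m)$ unknowns and equations. Pad with dummy ones. □

An *$i$-flat* is an $i$-dimensional axis-parallel subgrid of $[s]^m$. A *plane* is a 2-flat, and there are $q=\binom m2s^{m-2}$ planes. Two planes form an *edge* if they meet in a line. This defines a regular graph of degree $2s(m-2)$.

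**Lemma 2** *There is $\eta=\eta(m)\in(0,1)$ for which the following holds. In polynomial time, one can construct for each plane $P$ a map $Q_P:(\mathbb F^{w'})^P\to\mathbb F^W$ of degree at most 2, where $s^2w'\le W=\Theta(N/q)$, such that:*

*(a) If $\varphi$ is satisfiable, then some $\Pi:[s]^m\to\mathbb F^{w'}$ has $Q_P(\Pi|_P)=0$ for all $P$.*

*(b) Suppose that some planes $P$ have labels $\Pi_P$ with $Q_P(\Pi_P)=0$. If at least a $1-\eta$ fraction of the edges have two labelled ends that agree on their common line, then $\varphi$ is satisfiable.*

PROOF: Let $D_0$ consist of the words of $D$ that vanish on $H$, so that $D=C\oplus D_0$. For $v\in H^m$, let $\Lambda_v\in C^{\otimes m}$ be 1 at $v$ and 0 elsewhere on $H^m$. The function $\Pi$ consists of $\mathbb F^w$-valued functions $z$ and $G_{j,i}$, for $j,i\in[m]$. Write $x^{j\to y}$ for the point $x$ with its $j$th coordinate replaced by $y$, and put

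$$E_j(x)=\sum_{v\in H^m}\Lambda_v(x)\,Q_{v,j}\big((z(x^{j\to y}))_{y\in H}\big).$$

If $z\in C^{\otimes m}$, then $E_j\in D^{\otimes m}$, by the product property. Moreover, $z|_{H^m}$ solves the system of Lemma 1 exactly when all $E_j$ vanish on $H^m$.

We impose two conditions on a line in direction $j$:

- (L1) On the line, $z$ lies in $C$, every $G_{j',i}$ lies in $D$, and every $G_{j',j}$ lies in $D_0$.
- (L2) At each point of the line, $E_j=\sum_iG_{j,i}$.

They involve only values on that line. Let $Q_P=0$ express these conditions for the $2s$ lines of $P$. This takes $O(s^2w)$ equations of degree at most 2, which we pad to $W$.

For (a), extend a solution of Lemma 1 to $z\in C^{\otimes m}$, and expand $E_j$ in $(C\oplus D_0)^{\otimes m}$. Its component in $C^{\otimes m}$ vanishes on $H^m$, so it is zero. Let $G_{j,i}$ be the sum of the components whose first factor $D_0$ is in position $i$.

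For (b), we label the $i$-flats with words of $D^{\otimes i}$, for $i=3,\dots,m$ in turn. Two $i$-flats that meet in an $(i-1)$-flat form a *bad pair* unless both are labelled and agree there. Let $\epsilon_i$ be the fraction of such pairs that are bad. Thus $\epsilon_2\le\eta$.

Consider an $i$-flat $A$, and call the $(i-1)$-flats in it hyperplanes. Let $\epsilon_A$ be the fraction of bad pairs among its nonparallel hyperplanes. The average of $\epsilon_A$ is $\epsilon_{i-1}$. Call a hyperplane *light* if it is in fewer than $s/4$ bad pairs within $A$. Light hyperplanes are labelled, and at most $4i^2\epsilon_As$ hyperplanes are not light.

Any two light hyperplanes agree on their intersection. Otherwise, they differ at $s/2$ or more points of a line in the intersection. Each hyperplane crossing the line at such a point forms a bad pair with one of the two, contradicting lightness.

If $4i^2\epsilon_A\ge1/2$, label $A$ with zero. Otherwise, more than $s/2$ hyperplanes of each direction are light, so their positions contain an information set of $D$. Label $A$ with the word that extends the light labels at an information set of the first direction. This word agrees with each light hyperplane of another direction on that information set, and hence on the whole hyperplane. An information set of the second direction then gives agreement with the remaining light hyperplanes of the first.

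In both cases, the label of $A$ extends the labels of all but an $O(\epsilon_A)$ fraction of its hyperplanes. Averaging gives $\epsilon_i=O(\epsilon_{i-1})$ for $i<m$. A union bound along a random chain of flats shows that the final label $\Pi\in D^{\otimes m}$ extends $\Pi_P$ for all but an $O(\eta)$ fraction of the planes.

For small $\eta$, it follows that in each direction $\Pi$ satisfies (L1) and (L2) on more than a $1-2^{-m}$ fraction of the lines. A parity check applied along one direction yields a word of $D^{\otimes(m-1)}$, so (L1) holds on all lines. Hence $z\in C^{\otimes m}$. Then $E_j-\sum_iG_{j,i}$ lies in $D^{\otimes m}$, so it is zero as well. All $G_{j,i}$ vanish on $H^m$, and Lemma 1 applies. □

### 3.2 Views

For a satisfiable formula, we will have to pack all items into well-filled bins. Feige and Kilian [10] met the analogous requirement for coloring by using zero knowledge. We use a simple form of secret-shared verification, in the spirit of [14].

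Put $g=m^2$ and $M=\binom g2$, and identify the two-element subsets of $[g]$ with $\mathbb Z_M$. Since $Q_P$ has degree at most 2, we can write

$$Q_P(y^1+\dots+y^g)=\sum_{e=\{i,i'\}}Q_{P,e}(y^i,y^{i'}).$$

Introduce variables $y_P^i\in(\mathbb F^{w'})^P$ and $u_{P,e}\in\mathbb F^W$, called *blocks*. For $e=\{i,i'\}$, the *test* $(P,e)$ reads four blocks and requires

$$Q_{P,e}(y_P^i,y_P^{i'})=u_{P,e+1}-u_{P,e}.$$

A *view* is a nonempty set of tests with distinct planes. A *solution* of a view is an assignment to the blocks it reads that passes its tests, and in which $y_P^i$ and $y_{P'}^i$ agree on $P\cap P'$ whenever both are read.

A *link* is a pair $(PP',e)$, where $PP'$ is an edge. A view *covers* it if it contains both $(P,e)$ and $(P',e)$. A family of views is *covering* if its members cover at least a $1-\eta/M$ fraction of the links.

**Lemma 3** *(a) The number of solutions of a view is a power of $|\mathbb F|$. If $\varphi$ is satisfiable, there is a random assignment to all blocks whose restriction to each view is a uniformly random solution.*

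*(b) If one assignment restricts to a solution of every view in a covering family, then $\varphi$ is satisfiable.*

PROOF: (a) A solution is specified by freely choosing one value for each point and index $i$ that the view reads, and one value $u_{P,e}$ for each test $(P,e)$. This proves the first claim.

Take $\Pi$ from Lemma 2(a). Choose uniformly random shares $\Pi^1,\dots,\Pi^g$ with sum $\Pi$, and set $y_P^i=\Pi^i|_P$. Choose each $u_{P,0}$ independently and uniformly, and define the other $u_{P,e}$ by the tests. The cycle closes because $Q_P(\Pi|_P)=0$. At each point, a view reads at most $2\binom m2<g$ shares, so the shares it reads are independent and uniform. Given all shares, the values $u_{P,e}$ of its tests are independent and uniform too, since their planes are distinct.

(b) For at least a $1-\eta$ fraction of the edges, all $M$ links are covered. Label each end $P$ of such an edge with $\sum_iy_P^i$. Summing the tests of $P$ shows that $Q_P$ vanishes on this label. The two ends agree share by share, so Lemma 2(b) applies. □

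The next lemma is a disperser argument of the kind used for clique in [22, 7]. Put $\zeta=\eta/(4M^2)$ and $b=\lceil4\log d/\zeta\rceil$.

**Lemma 4** *If $q\ge8b/\zeta$, there is a list of $d$ views, each with at most $2b$ tests, of which any $k$ form a covering family. One can take $k=O(qs/b)$. For $m=3$, one can also take $k=O((q/b)^2)$.*

PROOF: Generate each view independently by drawing $b$ uniformly random links. After each draw, add the two tests of the link, unless one of its planes is already in use. By regularity, the planes in use block at most a fraction $4b/q\le\zeta/2$ of the links.

Let $B$ contain at least a $\zeta$ fraction of the links. A view covers no link of $B$ with probability at most $2^{-\zeta b/2}$. For a family $\mathcal B$ of such sets, the probability that some $k$ views all miss some $B\in\mathcal B$ is at most

$$|\mathcal B|\,d^k\,2^{-\zeta bk/2}\le|\mathcal B|\,2^{-\zeta bk/4}.$$

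This is below 1 for some $k=O(1+\log|\mathcal B|/b)$. Taking all such sets gives $\log|\mathcal B|=O(qs)$ and proves the first bound.

Now let $m=3$. For each set containing at least a $\zeta$ fraction of the tests, put into $\mathcal B$ the set of links involving one of these tests. By regularity, it contains at least a $\zeta$ fraction of the links. Here $\log|\mathcal B|\le Mq$. We obtain views of which any $k_0=O(q/b)$ contain all but a $\zeta$ fraction of the tests.

Split any $2k_0^2$ views into $2k_0$ groups of size $k_0$. By Markov's inequality, all but a $2\zeta$ fraction of the tests lie in at least $k_0$ of the views. The views containing such a test $(P,e)$ together miss at most $\zeta Mq=3\zeta Ms$ tests, while $(P,e)$ belongs to $2s$ links. Hence the fraction of uncovered links is at most $2\zeta+3\zeta M/2\le\eta/M$. □

### 3.3 The lower bound

In Mann's reduction, an item fills a dimension of its own and thereby excludes all its neighbors. We let the item leave a small amount of room, which encodes the value of a block.

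**Theorem 1** *Assume ETH. There is a constant $\gamma>0$, and for each $\varepsilon>0$ a constant $\gamma_\varepsilon>0$, such that the following holds for all integers $d\ge2$ and $t\ge1$. No algorithm for vector bin packing in dimension $d$ runs in time $O(|I|^t)$ and has asymptotic ratio*

$$\text{(a)}\quad\frac{\gamma\,d}{t^2\log d}\qquad\text{or}\qquad\text{(b)}\quad\frac{\gamma_\varepsilon\,d}{(t\log d)^{1+\varepsilon}}.$$

*The constant in the running time may depend on $d$ and $t$.*

PROOF: Take $m=3$ for (a), and $m\ge2+1/\varepsilon$ for (b). Let $A\ge8/\zeta$ be a large constant depending only on $m$ and $\xi$. Choose the least admissible $s$ with $q\ge Atb$. Then $q=O(t\log d)$ and $s=O(q^{1/(m-2)})$. Lemma 4 gives $bk=O(t^2\log d)$ in case (a), and $bk=O((t\log d)^{1+\varepsilon})$ in case (b).

It therefore suffices to exclude the ratio $r=d/(128bk)$, and we may assume $r\ge1$. Use $L=\lfloor d/(16b)\rfloor\ge4kr$ of the views. The codes and views do not depend on $\varphi$, so they can be built into the reduction.

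*Items.* Put $V=|\mathbb F|^W$ and $Z=V^{8b}$. A view $a$ reads at most $8b$ blocks, so by Lemma 3(a) its number $n_a$ of solutions divides $Z$. Each solution is an item type, with $LZ/n_a$ copies. There are at most $LZ$ types and exactly $L^2Z$ items.

*Sizes.* Number the values of each block by distinct integers in $[V]$. A second numbering replaces each number $v$ by $V+1-v$. Create a dimension for each view $a$, each block read by $a$, and each of the two numberings. This makes at most $16bL\le d$ dimensions, and the rest are unused. In the dimension just described, the size of an item is

$$\begin{cases}1-(2L)^{-v}&\text{if it belongs to }a\text{ and gives the block value number }v,\\ 2(2L)^{-v-1}&\text{if it belongs to another view and gives the block value number }v,\\ 0&\text{if its view does not read the block.}\end{cases}$$

A set of items fits if and only if they belong to distinct views and agree on all common blocks. Indeed, two items of one view both exceed $1/2$ in its dimensions. If an item of $a$ disagrees with another item, then in one numbering their values are $v$ and $v'<v$, respectively, and their sizes sum to more than 1. Conversely, if all items reading a block give it number $v$, the items of views other than $a$ contribute at most $(2L)^{-v}$. (If positive sizes are required, replace 0 by $2(2L)^{-V-1}$.)

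*The gap.* Suppose that $\varphi$ is satisfiable. Lemma 3(a) gives a random bin that contains each type of view $a$ with probability $1/n_a$. Scaling this distribution by $LZ$ covers all items fractionally with $LZ$ bins. The covering linear program has one constraint per type, so it has an optimal solution with at most $LZ$ nonzero variables. Rounding them up gives $OPT\le2LZ$.

If $\varphi$ is unsatisfiable, Lemmas 3(b) and 4 show that every bin holds fewer than $k$ items. Hence $OPT>L^2Z/k\ge4rLZ$.

Since $Z\to\infty$ as $N\to\infty$, asymptotic ratio $r$ distinguishes the two cases for large $N$.

*Running time.* Each size has $O(V\log L)$ bits. For fixed $d$ and $t$, constructing the instance and running the algorithm therefore take time $Z^{O(t)}\mathrm{poly}(N)$. We have $\log Z=64bW=O(bN/q)=O(N/(At))$, with a hidden constant depending only on $m$. For large $A$, the total time is $O(2^{\xi N})$, contradicting ETH. □

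### 3.4 The cost of guessing

Like the algorithm of [8], ours first rounds a linear program and then fills bins greedily. The new task is to find many items that fit together without enumerating them one by one. We will guess a few bits of their sizes instead.

Let $d$ be sufficiently large, put $L=\lfloor d^{1/10}\rfloor$, and fix an optimal packing for the analysis. In each optimal bin and each dimension $j$, order the items by nonincreasing size. The first item $o$ *owns* $j$, and the first $2L+1$ items are *prominent* in $j$. Every other item of the bin has size at most $(1-x_{o,j})/(2L)$ in dimension $j$.

For an integer $c\ge1$, a *$c$-pool* is a set of $L$ items from one optimal bin such that each owns at most $c$ dimensions and no two are prominent in the same dimension. Suppose that $n$ items are still unpacked and that they contain a $c$-pool. Fix this pool, and put

$$\beta=\frac{\log L}{c},\qquad\lambda=\frac{8\log n}{\log L},\qquad\text{so that}\quad\lambda c=\frac{8\log n}{\beta}.$$

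In each dimension $j$, sort the $n$ *demands* $Lx_{a,j}$ and the $n$ *slacks* $1-x_{a,j}$ together in increasing order, with demands first in case of ties. Write their ranks as distinct binary strings of length $\ell=\lceil\log 2n\rceil$.

If a pool item owns $j$, let $\theta_j$ be its slack string, and let $\theta$ be the collection of these strings. For a pool item $b$, let $S_{b,j}$ be the set of positions $(j,i)$ in the longest common prefix of $\theta_j$ and the demand string of $b$. If $b$ is not the owner, it is not prominent in $j$. In that case, the prefix is followed by 0 in the demand string and by 1 in $\theta_j$. Put $S_b=\bigcup_jS_{b,j}$.

A *mask* is a possibly empty union of sets $S_{b,j}$. For each $j$ these sets form a chain, so masks are closed under union and intersection. For a mask $Y$ contained in some $S_b$, let $n_Y\ge1$ count the unpacked items whose demand strings agree with $\theta$ on $Y$. Put $\phi(Y)=\log(n/n_Y)\in[0,\log n]$.

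A *step* from a mask $X$ chooses such a mask $Y$ and a mask $Y'\subseteq X\cap Y$. It leads to $X\cup Y$ and costs $\phi(Y)-\phi(Y')\ge0$. Let $h(Z\mid X)$ be the least total cost of reaching a superset of $Z$ from $X$, and put $h(Z)=h(Z\mid\emptyset)$. A step remains available when $X$ grows. Hence $h(\cdot\mid X)$ is monotone and subadditive, and

$$h(X\cup Z)\le h(X)+h(Z\mid X),\qquad h(S_b\mid X)\le\log n.$$

**Lemma 5** *Given an integer $y\ge0$, and without knowing the pool, one can compute in time $2^{\mathrm{poly}(d)}2^y|I|^{O(1)}$ a list that contains $\theta|_Z$ for every mask $Z$ with $h(Z)\le y$.*

PROOF: After deleting steps that add nothing, at most $dL$ steps remain. A mask is described by $d$ prefix lengths. We can thus enumerate $Z$ and the masks of all steps in $(\ell+1)^{O(d^2L)}\le2^{\mathrm{poly}(d)}n$ ways.

For each choice, consider the following random process. In each step, pick a uniformly random item whose demand strings match the bits already obtained on $Y'$, and copy its bits on $Y$. Stop if there is no such item. If all earlier steps were correct, this step is correct with probability $n_Y/n_{Y'}$. For the right choice of masks, all steps are therefore correct with probability at least $2^{-y}$.

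At each depth, at most $2^y$ sequences of copied strings have probability at least $2^{-y}$. We enumerate them deterministically, discarding the others. □

The next lemma passes to a part of the pool in which further guessing makes little progress. The idea is related to the passage to a spread family in [2] and to the uniformization of constraint instances in [17].

**Lemma 6** *For every nonempty subset $J_0$ of the pool, there are $J\subseteq J_0$ with $|J|\ge|J_0|L^{-1/8}$ and a mask $X$ with $h(X)\le2\log n$ that have the following property. For every mask $Z$ and nonempty $J'\subseteq J$, some $b\in J'$ satisfies*

$$h(Z\cap S_b\mid X)\le\tfrac12h(Z\mid X)+\lambda\log\frac{|J|}{|J'|}.\tag{1}$$

PROOF: Choose a mask $X$ and a nonempty $J\subseteq J_0$ that maximize

$$\min_{b\in J}\phi(X\cap S_b)-\tfrac12h(X)+\lambda\log|J|.$$

Comparison with $(\emptyset,J_0)$ gives $\frac12h(X)+\lambda\log(|J_0|/|J|)\le\log n$, which implies the bounds on $h(X)$ and $|J|$. Comparison with $(X\cup Z,J')$ gives $b\in J'$ with

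$$\phi((X\cup Z)\cap S_b)-\phi(X\cap S_b)\le\tfrac12h(Z\mid X)+\lambda\log\frac{|J|}{|J'|}.$$

The left side is the cost of a single step from $X$ to a superset of $Z\cap S_b$. □

Given $J$ and $X$, the *popularity* of a mask $Z$ is the fraction of $b\in J$ with $Z\subseteq S_b$. Applying (1) to these items yields

$$h(Z\mid X)\le2\lambda\log(1/\pi)\quad\text{if }Z\text{ has popularity at least }\pi>0.\tag{2}$$

Moreover, for each $j$ and $x\ge0$,

$$\Pr_{b\in J}[S_{b,j}\text{ has popularity at most }x]\le x,\tag{3}$$

because all the sets counted contain the shortest of them.

### 3.5 Cheap batches

Let $S_{b\to a}$ be the union of $S_{b,j}$ over the dimensions owned by $a$. The bits of $\theta$ on this mask will certify that $a$ leaves enough room for $b$. For a subset $K$ of the pool, let $S(K)$ be the union of $S_{b\to a}$ over distinct $a,b\in K$.

**Lemma 7** *Let $2\le k\le L^{1/8}$. Every set of at least $L^{1/4}$ pool items has a $k$-element subset $K$ with $h(S(K))=O((1+k\log k/\beta)\log n)$.*

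PROOF: Apply Lemma 6 to the set, and choose a random $k$-element subset $K$ of $J$. Condition on $a\in K$, and let $a$ own $j$. Each other member of $K$ is uniform on $J\setminus\{a\}$. By (3), the longest $S_{b,j}$ with $b\in K\setminus\{a\}$ has popularity at most $x$ with probability at most $2kx$. By (2), its expected cost given $X$ is $O(\lambda\log k)$.

The members of $K$ own at most $kc$ dimensions. Thus $h(S(K))$ has expectation at most $2\log n+O(kc\lambda\log k)$. □

The factor $\log k$ would cost a factor $\log\log d$ in the ratio. We avoid it by choosing several batches that can be searched for separately.

**Lemma 8** *There is a constant $\beta_0$ such that, for $\beta\ge\beta_0$ and $2\le g\le\beta$, the pool contains disjoint $g$-element sets $K_1,\dots,K_g$ with the following property. Let $S^*$ be the union of $S_{b\to a}$ over $a$ and $b$ in different sets. Then $h(S^*)$ and all $h(S(K_i))$ are $O((1+g\log\beta/\beta)\log n)$.*

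PROOF: Apply Lemma 6 to the whole pool, obtaining $X$ and $J$ with $|J|\ge L^{7/8}$. Put $p=\beta^{-4}$ and $\Delta=(\log\beta/\beta)\log n$. For each dimension $j$ owned by an item of $J$, let $T_j$ be the longest $S_{b,j}$, $b\in J$, with popularity at least $p$. Give each $a\in J$ the list of the masks $T_j$ for the dimensions it owns, padded with empty masks to length $c$.

*Grouping the masks.* Suppose that $c'>pc$ masks of $a$ are not yet grouped. For random $b\in J$, the set $S_b$ contains at least $pc'$ of them on average. Hence, with probability at least $p/2$, it contains at least $u=\lceil pc'/2\rceil$ of them. There are at most $(2e/p)^u$ ways to choose $u$ of the masks. So some $u$ of them have a union of popularity at least $(p/2)(p/2e)^u\ge p^{3u}$. Make these masks a group, and repeat.

We obtain $R\le\lceil(2/p)\ln(1/p)\rceil\le\beta^5$ groups, and at most $pc$ masks stay ungrouped. The group sizes $c_1,\dots,c_R$ do not depend on $a$. The union $Y_{a,l}$ of the $l$th group has popularity at least $\pi_l=p^{3c_l}$.

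*Sharing one group.* Let $A_0\subseteq J$ be nonempty, and fix $l$. We claim that for each $i\ge1$ there is $A_i\subseteq A_0$ with $|A_i|\ge(\pi_l/2)^i|A_0|$ such that $Z_i=\bigcup_{a\in A_i}Y_{a,l}$ satisfies

$$h(Z_i\mid X)\le2^{1-i}\log n+2\lambda\log(2/\pi_l).\tag{4}$$

Given $A_{i-1}$, let $J'$ consist of those $b\in J$ for which $Y_{a,l}\subseteq S_b$ holds for at least a $\pi_l/2$ fraction of $a\in A_{i-1}$. Averaging gives $|J'|\ge(\pi_l/2)|J|$. We choose $b\in J'$ and set $A_i=\{a\in A_{i-1}:Y_{a,l}\subseteq S_b\}$. For $i=1$, any choice works, since $h(S_b\mid X)\le\log n$. For $i>1$, choose $b$ by (1) with $Z=Z_{i-1}$. As $Z_i\subseteq Z_{i-1}\cap S_b$, the claim follows by induction.

*Finding one batch.* Start with any $A\subseteq J$ of size at least $|J|/2$. Apply the claim successively for $l=1,\dots,R$, each time with $i=\lceil6\log\beta\rceil+1$. The fraction of $A$ that survives is at least

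$$p^{4ci}=L^{-16i\log\beta/\beta}\ge L^{-1/4},$$

provided $\beta_0$ is large. So at least $L^{1/4}$ items survive. By (4), the union of all their grouped masks has cost, given $X$, at most

$$R\beta^{-6}\log n+8\lambda c\log(1/p)=O(\Delta).$$

Since $g\le\log L\le L^{1/8}$, Lemma 7 gives a set $K$ of $g$ survivors with the required bound on $h(S(K))$. Its members have at most $gpc\le c$ ungrouped masks, which cost $O(\Delta)$ in total by (2). Thus the union of all masks $T_j$ of members of $K$ costs $O(\Delta)$ given $X$.

*Combining batches.* Extract disjoint sets $K$ in this way until they cover half of $J$. There are at least $g$ of them. Choose $K_1,\dots,K_g$ among them at random, without repetition. Their masks $T_j$ cost $O(g\Delta)$ in total given $X$.

The rest of $S^*$ is covered by sets $S_{b,j}$ of popularity below $p$, where $b$ and the owner of $j$ lie in different batches. Given the owner's batch, a random member $b$ of another batch is uniform on at least $|J|/4$ items of $J$. By (2) and (3), the expected additional cost of one pair $(b,j)$ is at most

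$$\sum_{i\ge0}4p2^{-i}\cdot2\lambda\log(2^{i+1}/p)=O(\lambda p\log\beta).$$

There are at most $g^4c\le c/p$ such pairs, so their expected total cost is $O(\Delta)$. Some choice therefore has $h(S^*)\le2\log n+O(g\Delta)$. □

### 3.6 The algorithm

**Lemma 9** *Let $2\le t\le d^{1/100}$. In time $2^{\mathrm{poly}(d)}|I|^{O(t)}$, one can find a nonempty set of unpacked items that fits. For every $c$ such that the unpacked items contain a $c$-pool, this set has size $\Omega(t\log d/(c\log t))$.*

PROOF: Fix a $c$-pool. We need $\Omega(t\beta/\log t)$ items, so a single item suffices if $t\beta\le\log t$. Otherwise, there are two cases.

- If $\beta\le\max(t,\beta_0)$, use one batch from Lemma 7 with $k=\lceil t\beta/\log t\rceil$, and put $S^*=\emptyset$. Here $k\le L^{1/8}$ and $\log k=O(\log t)$.
- If $\beta>\max(t,\beta_0)$, use Lemma 8 with $g=\lfloor\sqrt{t\beta}\rfloor$.

In both cases, the union $K$ of the batches has $\Omega(t\beta/\log t)$ items, and $h(S^*)$ and all $h(S(K_i))$ are $O(t\log n)$. Compute the list of Lemma 5 for this bound, which does not depend on $c$.

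Regard the members of $K$ as *roles* to be filled by items. In a dimension that no member of $K$ owns, all members but at most one have size at most $1/(2L)$. The possible exception has size at most $1/2$, since it is not the owner. We enumerate:

- the number of roles, at most $L$, and their partition into batches;
- for each dimension, either the role that owns it or the role allowed size $1/2$;
- the lengths $|S_{b,j}|$ for the roles $b$ and the dimensions $j$ owned by roles;
- a coloring of the items by roles.

By color coding [1], one can compute $L^{O(L)}\log n$ colorings of which one gives each member of $K$ its own role. Altogether, there are $2^{\mathrm{poly}(d)}n$ choices.

A role must be filled by an item of its color that obeys the above size bounds in the unowned dimensions. In addition, let role $a$ own $j$, and let $b$ be another role. For a string $u$ of length $|S_{b,j}|$, we require in dimension $j$ that the demand string of the item in role $b$ starts with $u0$, and that the slack string of the item in role $a$ starts with $u1$. For roles in different batches, we read $u$ from one common entry of the list. For roles within a batch, we read it from an entry chosen separately for that batch.

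Try every common entry. Once it is fixed, the batches are independent. For each batch, try every second entry. All requirements then concern single items, so each role is filled by scanning its color class. The time is as claimed.

Every successful choice yields distinct items that fit. In an owned dimension, every other item takes at most a $1/L$ fraction of the slack of the item in the owning role. In an unowned dimension, the total is at most $1/2+L/(2L)$. The entries $\theta|_{S^*}$ and $\theta|_{S(K_i)}$ give a successful choice with $|K|$ roles. Return the largest set found, or any single item if there is none. □

**Theorem 2** *For integers $2\le t\le d/\log d$, vector bin packing can be approximated with absolute ratio*

$$O\!\left(\frac{d\log t}{t\log d}\right)$$

*in time $2^{\mathrm{poly}(d)}|I|^{O(t)}$. The hidden constants are absolute.*

PROOF: As in [8], find the least number $B\le OPT$ of bins to which the items can be assigned fractionally. This linear program has one equation per item and $dB$ capacity constraints, so a basic solution splits at most $dB$ items. Keep the unsplit items in their bins. At most $d\cdot OPT$ items remain, and we pack them one bin at a time. Each item is charged the reciprocal of the number of items in its new bin.

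If $t>d^{1/100}$, or if $d$ is below a suitable constant, always choose a largest fitting set of at most $t$ items by enumeration, as in [8]. The $i$th last item to be packed from an optimal bin is charged at most $1/\min(i,t)$. The total charge is at most $(d/t+1+\ln t)OPT$, which is within the claimed bound.

Otherwise, fill each bin using Lemma 9. Let item $a$ own $c_a$ dimensions, and define its *class* as the least power of two $c\ge\max(1,c_a)$. There are at most $\log d+2$ classes.

Any $d^{3/4}$ or more items of class $c$ from one optimal bin contain a $c$-pool. Indeed, at most $d\binom{2L+1}2\le3d^{6/5}$ pairs are prominent in a common dimension. By Turán's theorem, some $d^{3/2}/(7d^{6/5})\ge L$ of the items contain no such pair.

Hence, apart from at most $d^{3/4}$ items per class and optimal bin, each item $a$ is charged $O((1+c_a)\log t/(t\log d))$. Each optimal bin has one owner per dimension, so the sum of $1+c_a$ over the remaining items is at most $2d\cdot OPT$. The number of bins is therefore at most

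$$\left(1+d^{3/4}(\log d+2)+O\!\left(\frac{d\log t}{t\log d}\right)\right)OPT.$$

The last term dominates, since $t\le d^{1/100}$. □

**Corollary 3** *Assume ETH.*

*(a) Among algorithms with running time $f(d)|I|^{O(1)}$, the optimal order of both the absolute and the asymptotic ratio is $\Theta(d/\log d)$. The constant in the lower bound depends on the algorithm's exponent.*

*(b) The same order is optimal for polynomial-time algorithms with $d$ in the input, if an additive term depending on $d$ is allowed.*

*(c) For fixed $0<\delta<1$, the least exponent that permits ratio $d^{1-\delta}$ in dimension $d$ is $d^{\delta+o(1)}$ as $d\to\infty$. For ratio $O(\log d)$, exponent $d^{1-o(1)}$ is necessary.*

PROOF: Part (a) follows from Theorem 1(a) and Theorem 2 with $t=2$. For (b), let $f(d)=2^{\mathrm{poly}(d)}$ be the factor in Theorem 2. Run that algorithm if $|I|\ge f(d)$, and otherwise give each item its own bin. The lower bound is again Theorem 1(a). For (c), use Theorem 1(b) with arbitrarily small $\varepsilon$, and Theorem 2 with $t=\Theta(d^\delta)$. □

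## 4 Summary and future work

We have studied how the approximability of vector bin packing depends on the exponent of the running time. Table 1 collects the results. Entries without a citation are proved in this paper, and the negative ones among them assume ETH.

Table 1: Approximation ratios for vector bin packing

| Setting | Positive result | Negative result |
|---|---|---|
| Polynomial time, absolute ratio | $\varepsilon d+1+O(\ln\varepsilon^{-1})$ [8] | $d^{1-\varepsilon}$, unless $P=NP$ [16]; $\Omega(d/\log d)$ |
| Polynomial time, additive term $f(d)$ | $O(d/\log d)$ | $\Omega(d/\log d)$ |
| Time $f(d)\lvert I\rvert^{O(1)}$, absolute ratio | $O(d/\log d)$ | $\Omega(d/\log d)$ |
| Time $f(d)\lvert I\rvert^{O(t)}$, $2\le t\le d/\log d$ | $O(d\log t/(t\log d))$ | $\Omega(d/(t^2\log d))$ and $\Omega_\varepsilon(d/(t\log d)^{1+\varepsilon})$ |
| Fixed $d$, any exponent, asymptotic ratio | $\ln d+O(1)$ [4] | $\Omega(\log d)$, unless $P=NP$ [18] |

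Two gaps remain. Because of the factor $2^{\mathrm{poly}(d)}$ in our algorithm, we do not know whether absolute ratio $o(d)$ is possible in time polynomial in the whole input. Also, when $t$ grows with $d$, our bounds do not match up to a constant factor.
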